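# A Quadratic Limit on Follow-Up for Uniformly Efficient Partitioned Functional Regression with Block-Stationary Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Manschot and Hector (2022) divide long outcome trajectories on $N$ participants into $J$ blocks and recombine the block fits. Their efficiency theorem requires $J^7/N\to0$. We determine how far this exponent can be improved in the Gaussian linear model with baseline covariates, spline coefficients and blocks of fixed length. The errors are stationary from block to block, have bounded variance and contain white measurement error of fixed variance. No mixing is assumed. If $J$ is at least of order $N^2$, then no estimator of a scalar coefficient, distributed or not, attains the optimal variance uniformly over this class. For $N^2\le J\le N^3$, the minimax variance inflation is $J/N^2$ up to logarithmic factors. Under further conditions on the spline, design and noise level, efficiency also fails for the functional coefficient at any prescribed interior knot. Conversely, a new combination step is efficient for all parameters when $J=o(N^2/\log^{12}N)$. The critical exponent is therefore exactly two.

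*Keywords:* Divide and conquer, Generalized least squares, Minimax lower bound, Toeplitz covariance, Wearable devices.

## 1 Introduction

A wearable device can go on recording long after a study has stopped enrolling. The number of outcomes per participant then grows while the number of participants does not. Efficient regression must exploit the dependence among these outcomes, and each additional day adds dependence that has to be learned.

Manschot and Hector (2022) address such data with their smooth constrained meta (SCM) estimator, which builds on Hector and Song (2020). It fits polynomials on $J$ blocks of time and joins them under continuity constraints by the generalized method of moments (Hansen, 1982). Their Theorem 4, motivated by data collection without a fixed endpoint, establishes the Hansen optimal variance when the seventh power of the parameter dimension is $o(N)$. That dimension is proportional to $J$. We ask how large $J$ can be before no procedure attains this variance.

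For Gaussian data with an unstructured covariance, the loss from using the sample covariance as a weight is classical, and it vanishes when $J=o(N)$ (Rao, 1967; Reed et al., 1974). Stationarity should allow much more. For a fixed, regular spectral density, one long series suffices (Hannan, 1963). Cai et al. (2013) and Klockmann and Krivobokova (2024) obtain optimal rates for Toeplitz covariances with smooth spectra. Tian and Yao (2020) obtain ratio consistency under regularity conditions on a long-memory spectrum. Without such conditions, Eldar et al. (2020) show that polylogarithmically many replicates estimate a Toeplitz covariance to within a small multiple of its largest eigenvalue. Efficient weighting also depends on the smallest eigenvalues, however, and persistent rhythms can make the condition number as large as $J$.

In this paper we find the critical growth rate for block-stationary Gaussian errors with bounded variance and a white noise component. We prove:

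1. a lower bound showing that no estimator of a scalar effect is uniformly efficient once $J$ reaches order $N^2$;
2. the same conclusion for a functional effect at a knot, under the additional conditions of Theorem 2;
3. an upper bound that matches this threshold up to logarithms and uses one round of block summaries.

Section 2 gives the model and a running example. Section 3 defines the efficiency benchmark and the estimator. Section 4 states the results, and Section 5 discusses their scope. Complete proofs are in the appendices.

## 2 Problem Setup

Participants $i=1,\dots,N$ are observed at times $t=1,\dots,M$, where $M=mJ$. The edges $c_j=mj$ define $J$ blocks of length $m$. We assume

$$
Y_i(t)=\sum_{u=1}^qX_{iu}\beta_u(t)+Z_i^\top\eta+\varepsilon_i(t),\qquad \varepsilon_i\overset{\rm iid}{\sim}\mathcal N(0,\Sigma),\qquad\eta\in\mathbb R^p. \tag{1}
$$

Each $\beta_u$ is a polynomial of degree at most $d$ on every block and is of class $C^v$ at the edges, with $0\le v<d<m$. The design matrix $(X,Z)$ is fixed and has full column rank, and $N\ge2(p+q)$. The vector $\theta$ collects $\eta$ and the free spline coefficients.

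For $0<\delta\le1/2$, let

$$
\mathcal C_\delta=\{\Sigma:\ \Sigma\text{ is block Toeplitz with }m\times m\text{ blocks},\ \ \Sigma_{tt}\le1\text{ for all }t,\ \ \Sigma\succeq\delta I\}.
$$

This class contains every stationary process observed with independent white noise of variance $\delta$, provided the total variance is at most one. Our bounds involve

$$
\rho=\frac{\sqrt{J/\delta}}{N},\qquad L=\log(NJ/\delta).
$$

Constants $c,C,J_0,\delta_0$, and those implicit in $\lesssim$ and $\asymp$, are positive and depend only on $m$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

*Wrap-Around Example:* This example is informal and is not used in the proofs. Suppose the error is white noise plus a random curve made of $n$ sinusoids, which complete $1/2,3/2,\dots,n-1/2$ cycles during the study. The curve takes opposite values at the two ends. To estimate a constant mean, an analyst who knows this can cancel the curve by weighting about $J/n$ observations from each end. The resulting variance is about $\delta n/J$, against $1/n$ for the ordinary average.

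## 3 Distributed and Combined Estimation

### 3.1 Distributed Step

Let $Q$ be an $m\times r$ matrix with orthonormal columns whose span contains the polynomials of degree at most $d$. Block $j$ returns $Q^\top Y_{ij}$ for each participant, where $Y_{ij}$ holds the outcomes in that block. Stack these summaries into $U_i\in\mathbb R^D$, with $D=rJ$. Their covariance $V$ belongs to the linear space $\mathcal T$ of real symmetric block Toeplitz matrices with $r\times r$ blocks. It satisfies $V\succeq\delta I$ and $\operatorname{tr}V\le M$.

Three covariance matrices for estimating $\theta$ are available to an oracle who knows $\Sigma$:

- $\Omega_{\rm full}$, for generalized least squares (GLS) on the raw data;
- $\Omega$, for GLS on the summaries;
- $\Omega_{\rm H}$, for the best linear unbiased combination of the blockwise least squares fits.

The last is the Hansen optimal covariance targeted by SCM under working independence. By the Gauss–Markov theorem,

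$$
\Omega_{\rm full}\preceq\Omega\preceq\Omega_{\rm H}. \tag{2}
$$

Enlarging $Q$ accommodates other fixed working correlations, and $Q=I_m$ gives $\Omega=\Omega_{\rm full}$.

For a contrast $\psi=a^\top\theta$ with $a\ne0$, define the minimax variance inflation

$$
R(\psi)=\inf_{\hat\psi}\ \sup_{\theta,\ \Sigma\in\mathcal C_\delta}\frac{E(\hat\psi-\psi)^2}{a^\top\Omega a}.
$$

The infimum is over all estimators based on the raw data, including biased and nonlinear ones.

### 3.2 Combination Step

Project the $N\times D$ matrix of summaries onto an orthonormal basis of the orthogonal complement of the columns of $(X,Z)$. This gives $N-p-q$ independent $\mathcal N(0,V)$ residual vectors. For a sufficiently large constant $C_*$, set

$$
\zeta=C_*L^6\rho,\qquad s=\delta\max(1,\zeta^2),\qquad s_k=2^{-k}M.
$$

Let $K$ be the first $k\ge0$ with $s_k\le s$, and start from $\Gamma^{(0)}=MI$. If $K>0$, divide the residual vectors into $K$ equal batches, discarding any remainder. With $\hat S_k$ the second moment matrix of batch $k=0,\dots,K-1$, compute

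$$
\hat V_k=\arg\min_{T\in\mathcal T}\big\|(\Gamma^{(k)})^{-1/2}(\hat S_k-T)(\Gamma^{(k)})^{-1/2}\big\|_F,\qquad\Gamma^{(k+1)}=\hat V_k+s_{k+1}I. \tag{3}
$$

Put $\tilde V=\hat V_{K-1}$ if $\zeta\le1$, and $\tilde V=\Gamma^{(K)}$ otherwise. Reset $\tilde V=I$ if some $\Gamma^{(k)}$ is not positive definite or if $\tilde V$ has an eigenvalue outside $[\delta/2,3M]$. The estimator $\hat\theta$ is GLS on the summaries with weight $\tilde V^{-1}$, subject to the continuity constraints.

Each update in (3) is the weighted least squares step of Anderson (1973). Repeatedly halving a ridge term is a device from spectral sparsification (Kapralov et al., 2014).

## 4 Asymptotic Theory

### 4.1 Lower Bounds for Diverging $J$

**Theorem 1 (Scalar parameter).** *In model (1), let $p\ge1$, $J\ge J_0$ and $1/J\le\delta\le1/2$. Put $\rho_*=\sqrt{J/\delta}/\max(N,J^{1/3})$, which equals $\rho$ when $J\le N^3$. Then*

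$$
R(\eta_1)\ge1+c\Big\{\rho_*+\frac{\rho_*^2}{\log^2(e+\rho_*)}\Big\}.
$$

*The bound remains true when $\Sigma$ is restricted to the Toeplitz matrices in $\mathcal C_\delta$.*

**Theorem 2 (Functional parameter).** *In model (1), let $q\ge1$, $X^\top Z=0$, $d\ge2v+1$, $J\ge J_0$ and $1/J\le\delta\le\delta_0$. For every interior edge $c_j$,*

$$
R\{\beta_1(c_j)\}\ge1+c\min(1,\rho).
$$

The condition $d\ge2v+1$ covers the broken stick and the $C^1$ cubic splines used by Manschot and Hector. In the examples that prove both theorems, the three matrices in (2) give the same variance for the target. The loss therefore comes entirely from not knowing $\Sigma$.

The proofs use the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009). They apply these to Toeplitz matrices that are hard to distinguish but have well-separated optimal weights.

*Wrap-Around Example continued:* The participants determine each frequency to within about $N^{-1/2}$ cycles, so the cancellation leaves a variance of about $1/N$. At $n=\sqrt{J/\delta}$ the oracle variance is about $1/n$. The relative loss is then $n/N=\rho$.

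### 4.2 Attaining the Bound

**Theorem 3 (Efficiency of the combined estimator).** *In model (1), for every $\theta$ and $\Sigma\in\mathcal C_\delta$, the estimator $\hat\theta$ is unbiased and*

$$
\operatorname{Cov}(\hat\theta)\preceq\{1+C(L^6\rho+L^{12}\rho^2)\}\,\Omega .
$$

*If $L^6\rho\to0$, then $a^\top(\hat\theta-\theta)/(a^\top\Omega a)^{1/2}$ converges in law to $\mathcal N(0,1)$, uniformly in $a\ne0$, $\theta$ and $\Sigma\in\mathcal C_\delta$. The same holds when $\Omega$ is computed from $\tilde V$ in place of $V$.*

The main ingredient is Proposition 1 in Appendix B. It controls (3) by the number of large eigenvalues plus the condition number of the remaining ones. For fixed $\delta$, both can be made $O(\sqrt J)$, even when the full condition number is of order $J$.

The three theorems together give the critical exponent.

**Corollary 1 (The quadratic limit).** *Fix $m$ and $\delta\in(0,1/2]$, assume $p\ge1$, and let $N\to\infty$.*

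1. *If $J=o(N^2/\log^{12}N)$, then $\hat\theta$ is asymptotically efficient for every contrast, uniformly over $\mathcal C_\delta$.*
2. *If $\liminf J/N^2>0$, then $\liminf R(\eta_1)>1$. Under the conditions of Theorem 2, the same holds for $\beta_1(c_j)$.*
3. *If $J/N^2\to\infty$, then $R(\eta_1)\to\infty$. If $J=\lfloor N^b\rfloor$ with $2\le b\le3$, then $R(\eta_1)=N^{b-2+o(1)}$.*

## 5 Discussion

In the model studied here, the range $J=o(N^{1/7})$ extends to every power of $N$ below two, and no method reaches the power two. Measurement error is essential to this extension. Taking $\delta=1/J$ in Theorem 1 shows that, without a fixed noise floor, uniform efficiency requires $J=o(N)$ even for stationary errors. The unstructured sample covariance already covers that range.

The lower bounds are minimax statements, and their least favorable covariances change with $J$. They are compatible with efficiency at a fixed regular spectrum. They show that a uniform guarantee beyond $N^2$ blocks needs an additional assumption.

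Theorem 3 does not cover the nonlinear links and time-varying covariates allowed by Manschot and Hector, and it uses a known lower bound $\delta$. We have not closed the logarithmic gap at the threshold or determined the inflation rate for $J>N^3$.

## Appendix A: Proofs of the Lower Bounds

### A.1 A Family of Toeplitz Matrices

For a positive definite $J\times J$ matrix $\Gamma_\sigma$, write

$$
\lambda_\sigma=(\mathbf 1^\top\Gamma_\sigma^{-1}\mathbf 1)^{-1},\qquad w_\sigma=\lambda_\sigma\Gamma_\sigma^{-1}\mathbf 1.
$$

These are the GLS variance and weights for a constant mean. Given a reference matrix $\Gamma_0$, put $A_\sigma=\Gamma_0^{-1/2}(\Gamma_\sigma-\Gamma_0)\Gamma_0^{-1/2}$ and $|b|_0^2=b^\top\Gamma_0b$.

A Toeplitz matrix is *skew-circulant* if its entries at lags $k$ and $k-J$ are negatives of each other. Such matrices are closed under products and transposition, and any one row can be prescribed freely.

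**Lemma 1.** *There are absolute constants $c_0,n_0>0$ with the following property. Let $1/J\le\delta\le1/2$, and let the integer $n$ and the number $\alpha>0$ satisfy*

$$
\max(n_0,J^{1/3})\le n\le c_0\sqrt{J/\delta},\qquad n\alpha^2\le c_0.
$$

*Then there are a skew-circulant covariance $\Gamma_0\succeq\frac32\delta I$ and Toeplitz covariances $\Gamma_\sigma$, $\sigma\in\mathcal A$, all with diagonal at most $0.9$, such that $\log|\mathcal A|\ge n/8$ and:*

- *(a) $\|A_\sigma\|_F^2\le Cn\alpha^2$ and $\|A_\sigma\|_F\le1/25$;*
- *(b) $\lambda_0\asymp\lambda_\sigma\asymp1/n$, $\ |w_\sigma|^2\le Cn/J$ and $|w_\sigma-w_0|_0^2\le C\alpha^2$;*
- *(c) $|w_\sigma-tw_{\sigma'}|_0^2\ge c\alpha^2$ for all $\sigma\ne\sigma'$ in $\mathcal A$ and all real $t$.*

*Proof.* **The reference matrix.** Index time by $t=-(J-1)/2,\dots,(J-1)/2$, and put $e(\omega)_t=J^{-1/2}\exp(2\pi i\omega t/J)$. Then

$$
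e(l)^*e(\omega)=\phi(\omega-l),\qquad\phi(x)=\frac{\sin\pi x}{J\sin(\pi x/J)}.
$$

The indices $k,l$ will run over the half-integers in $(-J/2,J/2]$. The vectors $e(l)$ form an orthonormal basis, and $|\phi(l)|\asymp1/|l|$. Since $n\le c_0J$, we may assume $8n\le J$.

Let $f=J/(100n)$ and $\Gamma_0=\sum_l\nu_le(l)e(l)^*$, where

$$
\nu_l=\begin{cases}f,&|l|<2n,\\ f/n,&2n<|l|<4n,\\ \tfrac34+\tfrac1{100}(J/|l|)^{2/3},&|l|>4n.\end{cases}
$$

This matrix is real, symmetric and skew-circulant. Its diagonal is $J^{-1}\sum_l\nu_l\le0.04+0.04+0.75+0.06<0.9$. For small $c_0$, every $\nu_l$ is at least $3\delta/2$.

Summing separately over the last two ranges, and using $J\le n^3$, gives

$$
\sum_{|l|>2n}\frac1{l^2\nu_l}\asymp\frac nJ,\qquad\sum_{|l|>2n}\frac1{l^2\nu_l^2}\lesssim\frac{n^3}{J^2}. \tag{4}
$$

Indeed, the middle range gives the stated orders, and the last range contributes $O(J^{-2/3})$ and $O(J^{-1})$, respectively.

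In the basis $e(l)$, the vector $z=\Gamma_0^{-1/2}\mathbf 1$ has coordinates $z_l=\sqrt{J/\nu_l}\,\phi(l)$. Hence

$$
|z|^2\asymp n,\qquad\sum_{|k|<n}|z_k|\lesssim\sqrt n\log n. \tag{5}
$$

**The perturbations.** By the Varshamov–Gilbert bound, choose $\mathcal A\subset\{\pm1\}^n$ with $|\mathcal A|\ge e^{n/8}$ and pairwise Hamming distances at least $n/4$. Index the signs by $k=1/2,\dots,n-1/2$, and set $\sigma_{-k}=-\sigma_k$. Define

$$
\Gamma_\sigma=\Gamma_0+f\alpha\sum_{|k|<n}\sigma_k\frac{d}{d\omega}\{e(\omega)e(\omega)^*\}\Big|_{\omega=k}.
$$

The added matrix is real, symmetric and Toeplitz, with zero diagonal. In the basis $e(l)$,

$$
A_\sigma=\alpha(GS_\sigma+S_\sigma G^\top),\qquad G_{lk}=\sqrt{f/\nu_l}\;\phi'(k-l),\qquad S_\sigma=\operatorname{diag}(\sigma_k),
$$

where the columns of $G$ and $S_\sigma$ with $|k|>n$ are set to zero.

Differentiating $e(\omega)$ multiplies its entries by $2\pi it/J$. The rows of $G$ with $|l|<2n$ therefore form a matrix of norm at most $\pi$. For $|l|>2n$ and $|k|<n$,

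$$
\phi'(k-l)=\frac{\pi\sin(\pi k)\sin(\pi l)}{J\sin\{\pi(k-l)/J\}},\qquad |G_{lk}|\asymp\frac{\sqrt{f/\nu_l}}{|l|}. \tag{6}
$$

By (4), every column of $G$ has bounded norm. This proves (a) for small $c_0$.

**Proof of (b).** Put $h_\sigma=(I+A_\sigma)^{-1}z$ and $u=\Gamma_0^{1/2}w_\sigma=\lambda_\sigma h_\sigma$. We have $\lambda_\sigma^{-1}=z^\top h_\sigma$ and $|h_\sigma-z|\lesssim\alpha\sqrt n\,|z|$. It follows that $\lambda_\sigma\asymp1/n$, that $|u|\asymp n^{-1/2}$ and that $|u-\lambda_0z|\lesssim\alpha$.

For $|l|>2n$, the identity $u=\lambda_\sigma z-A_\sigma u$, equation (6) and Cauchy–Schwarz give

$$
|u_l|\lesssim\frac{\sqrt J/n+\alpha\sqrt f}{|l|\sqrt{\nu_l}}\lesssim\frac{\sqrt J}{n|l|\sqrt{\nu_l}}.
$$

Thus, by (4),

$$
|w_\sigma|^2=\sum_l\frac{u_l^2}{\nu_l}\lesssim\frac1{nf}+\frac J{n^2}\cdot\frac{n^3}{J^2}\lesssim\frac nJ.
$$

**Proof of (c).** Split $G^\top z=g^{\rm in}+g^{\rm out}$ according to whether the summation index has $|l|<2n$ or $|l|>2n$. Then $|g^{\rm in}|\le\pi|z|$. For $|l|>2n$ and $|k|<n$,

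$$
\phi'(k-l)\phi(l)=\frac{\pi\sin\pi k}{J^2\sin\{\pi(k-l)/J\}\sin(\pi l/J)}.
$$

The denominator is negative for every such $l$, and its magnitude is of order $l^2$. There is no cancellation in the sum over $l$, so (4) gives $|g_k^{\rm out}|\asymp\sqrt{fJ}\,n/J\asymp\sqrt n$ for every $|k|<n$.

With $F=S_{\sigma'}-S_\sigma$, we have

$$
(A_{\sigma'}-A_\sigma)z=\alpha(Fg^{\rm out}+Fg^{\rm in}+GFz).
$$

The Hamming separation gives $|Fg^{\rm out}|\ge cn$. By (5), the other two vectors have norm $O(\sqrt n\log n)$, as does the component of $Fg^{\rm out}$ along $z$. For large $n_0$, the displayed vector is therefore at distance at least $c\alpha n$ from the line spanned by $z$.

Replacing $z$ by $h_\sigma$ on the left changes that vector by $O(\alpha^2n^{3/2})=O(\sqrt{c_0}\,\alpha n)$. For small $c_0$, the distance remains at least $c\alpha n$. Finally,

$$
(I+A_{\sigma'})(h_\sigma-th_{\sigma'})=(1-t)z+(A_{\sigma'}-A_\sigma)h_\sigma .
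$$

Hence $|h_\sigma-th_{\sigma'}|\ge c\alpha n$ for every $t$. Multiplying by $\lambda_\sigma$ proves (c). ∎

Since $\{x-\log(1+x)\}/2\le x^2$ for $|x|\le1/2$, part (a) and Pinsker's inequality give

$$
\mathrm{KL}\{\mathcal N(0,\Gamma_\sigma)\,\|\,\mathcal N(0,\Gamma_0)\}\le\|A_\sigma\|_F^2,\qquad\mathrm{TV}\{\mathcal N(0,\Gamma_\sigma),\mathcal N(0,\Gamma_{\sigma'})\}\le\tfrac1{16}. \tag{7}
$$

### A.2 From Separated Weights to Arbitrary Estimators

**Lemma 2.** *Let $\xi\sim\mathcal N(\mu,\Sigma_\sigma)$, where $\mu$ lies in a subspace $\mathcal S$, $\sigma$ lies in a finite set $\mathcal A$, and each $\Sigma_\sigma$ is positive definite. Let $\mathcal D$ be independent data whose law depends only on $\sigma$. Let $b_\sigma^\top\xi$ be the GLS estimator of a linear functional $\psi(\mu)$, with variance $\tau_\sigma$. Suppose that, for all $\sigma\ne\sigma'$:*

- *(i) the laws of the projection of $\xi$ on $\mathcal S^\perp$ are within $1/16$ in total variation;*
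- *(ii) $(b_\sigma-b_{\sigma'})^\top\Sigma_\sigma(b_\sigma-b_{\sigma'})\ge\Delta>0$.*

*Suppose also that, for uniform $\sigma$, the mutual information satisfies $I(\sigma;\mathcal D)+\log2\le\frac12\log|\mathcal A|$. Then every estimator $\hat\psi(\mathcal D,\xi)$ has*

$$
\max_\sigma\sup_\mu\big[E\{\hat\psi-\psi(\mu)\}^2-\tau_\sigma\big]\ge\Delta/256.
$$

*Proof.* Give $\mu$ a centered isotropic Gaussian prior on $\mathcal S$ with variance $T^2$. For given $\sigma$, write $b_{\sigma,T}^\top\xi$ and $\tau_{\sigma,T}$ for the posterior mean and variance of $\psi$, and $P_{\sigma,T}$ for the marginal law of $\xi$.

As $T\to\infty$, we have $b_{\sigma,T}\to b_\sigma$ and $\tau_{\sigma,T}\to\tau_\sigma$. After the $\mathcal S$-component of $\xi$ is divided by $T$, its covariance tends to the identity and its covariance with the other component tends to zero. Hence, for large $T$, the laws $P_{\sigma,T}$ are within $1/8$ of one another. Also, $(b_{\sigma,T}-b_{\sigma',T})^\top\xi$ has variance at least $\Delta/2$ under $P_{\sigma,T}$.

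The Bayes risk for given $\sigma$ is $\tau_{\sigma,T}+E\,\mathcal E_\sigma(\mathcal D)$, where

$$
\mathcal E_\sigma(\mathcal D)=\int\{\hat\psi(\mathcal D,\xi)-b_{\sigma,T}^\top\xi\}^2\,dP_{\sigma,T}(\xi).
$$

Suppose that, for some value of $\mathcal D$, both $\mathcal E_\sigma$ and $\mathcal E_{\sigma'}$ are at most $\Delta/128$. By Markov's inequality,

$$
P_{\sigma,T}\big\{|(b_{\sigma,T}-b_{\sigma',T})^\top\xi|\le\sqrt{\Delta/2}\big\}\ge1-\tfrac1{16}-\tfrac1{16}-\tfrac18=\tfrac34 .
$$

This is impossible, because a centered Gaussian lies within one standard deviation of zero with probability below $0.69$.

Thus at most one $\sigma$ has $\mathcal E_\sigma(\mathcal D)\le\Delta/128$. By Fano's inequality, the true $\sigma$ has this property with probability at most $1/2$. Average over $\sigma$ and let $T\to\infty$. ∎

### A.3 Proof of Theorem 1

**The covariances.** Put $H=J/\delta$, and take the family of Lemma 1. Let $\tau=C_1n/H$, with $C_1$ large enough that $\tau\ge4\delta|w_\sigma|^2$ for all $\sigma$. Define the Toeplitz matrices

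$$
\Sigma_\sigma=\Gamma_\sigma+(\tau-\lambda_\sigma)\mathbf 1\mathbf 1^\top .
$$

Any vector can be written as $b=b^\circ+tw_\sigma$ with $\mathbf 1^\top b^\circ=0$. Then

$$
b^\top\Sigma_\sigma b=b^{\circ\top}\Gamma_\sigma b^\circ+\tau t^2\ge\tfrac43\delta|b^\circ|^2+4\delta t^2|w_\sigma|^2\ge\delta|b|^2. \tag{8}
$$

The equality shows that the GLS weights are still $w_\sigma$, now with variance $\tau$. The diagonal is at most $0.9+\tau$, which is at most one for $J\ge J_0$. Hence $\Sigma=\Sigma_\sigma\otimes I_m$ is a Toeplitz member of $\mathcal C_\delta$.

**Reduction to one series.** Let $\tilde z$ be the residual of the first column of $Z$ on all other columns of $(X,Z)$. Constants are splines. The $N\times M$ mean matrix can therefore be reparameterized as $\eta_1\tilde z\mathbf 1^\top$ plus a nuisance matrix that varies freely of $\eta_1$ and has columns orthogonal to $\tilde z$.

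Rotate the participants, and then the $m$ positions within blocks. This gives $mN$ independent vectors with covariance $\Sigma_\sigma$. One has mean $\sqrt m\,|\tilde z|\eta_1\mathbf 1$, and the means of the others involve only the nuisance.

The first vector is proportional to the vector of blockwise least squares estimates of $\eta_1$. All three oracle variances in (2) therefore equal $\tau/(m|\tilde z|^2)$. Set the nuisance to zero and let $\mathcal D$ consist of the other vectors. Conditions (i) and (ii) of Lemma 2 hold with $\Delta=c\alpha^2$, by (7), (8) and Lemma 1(c).

**The information bound.** Represent a vector $\xi$ in $\mathcal D$ by $(\xi^\circ,w_0^\top\xi)$, where $\xi^\circ$ is its projection on $\mathbf 1^\perp$. The law of $\xi^\circ$ is the same under $\Sigma_\sigma$ as under $\Gamma_\sigma$. By (8),

$$
w_0^\top\xi\mid\xi^\circ\sim\mathcal N\{(w_0-w_\sigma)^\top\xi^\circ,\ \tau\}.
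$$

The conditional mean has second moment at most $C\alpha^2$.

Use as reference the law of $\xi^\circ$ under $\Gamma_0$, times an independent $\mathcal N(0,\tau+C\alpha^2)$. The divergence from this reference is at most $\|A_\sigma\|_F^2+\frac12\log(1+C\alpha^2/\tau)$. Mutual information is at most the average divergence from any reference law, so

$$
I(\sigma;\mathcal D)\le CN\{n\alpha^2+\log(1+C\alpha^2H/n)\}. \tag{9}
$$

We may assume $n_0\ge32$. Whenever (9) is at most $n/32$, Lemma 2 then gives

$$
R(\eta_1)\ge1+c\alpha^2H/n. \tag{10}
$$

**Choice of parameters.** First take $n=\lfloor c_0\sqrt H\rfloor$ and $\alpha^2=c_1/(n+N)$, with $c_1$ small. Lemma 1 applies for $J\ge J_0$. Since $H/n\asymp n$, the bound (9) is at most $Cc_1n\le n/32$. Thus

$$
R(\eta_1)-1\ge\frac{cn}{n+N}\ge c\min(1,\rho_*).
$$

This proves the theorem when $\rho_*$ is below any fixed constant.

For larger $\rho_*$, put $N_*=\max(N,J^{1/3})$ and take

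$$
n=\lceil C_2N_*\log\rho_*\rceil,\qquad\alpha^2=c_0/n.
$$

The bound (9) is at most $CN\log\rho_*$, which is at most $n/32$ for large $C_2$. Once $\rho_*$ exceeds a constant, we also have $J^{1/3}\le n\le c_0N_*\rho_*=c_0\sqrt H$, so Lemma 1 applies. Now (10) gives

$$
R(\eta_1)-1\ge cH/n^2\ge c\rho_*^2/\log^2\rho_*.
$$

This quantity is also at least $c\rho_*$. ∎

### A.4 Proof of Theorem 2

**Reduction to edge values.** Denote the target edge by $c_{j_0}$. Rotate participants using the residual of the first column of $X$ on the other columns. Since $X^\top Z=0$, this leaves one trajectory whose mean is a known multiple of $\beta_1$, and $N-1$ trajectories with nuisance means. Absorb the multiple into $\beta_1$ and set the nuisance to zero.

Within each block, use the following coordinates:

- the value and first $v$ derivatives of the fitted polynomial at both edges;
- $d-2v-1$ further coordinates of that polynomial;
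- $m-d-1$ residual contrasts.

By Hermite interpolation, this is a fixed invertible linear map. Call the left and right edge values $Y_j^-$ and $Y_j^+$, and give all other coordinates independent standard normal errors. The values $\beta_1(c_0),\dots,\beta_1(c_J)$ vary freely of the means of those other coordinates, which we also set to zero.

For $1\le j<J$, put $x_j=Y_j^+-Y_{j+1}^-$ and $y_j=Y_{j+1}^-$. Then $Ex_j=0$ and $Ey_j=\beta_1(c_j)$. The $x_j$ span all linear combinations of edge values whose mean is identically zero.

**The covariances.** Apply Lemma 1 with length $J-1$ and floor $\delta'=C_3\delta$, where $C_3\ge2$ is chosen below and $\delta_0=1/(2C_3)$. Take

$$
n=\lfloor c_0\sqrt{(J-1)/\delta'}\rfloor,\qquad\alpha^2=c_1/(n+N).
$$

Let $B$ be skew-circulant with row $j_0$ equal to $w_0^\top/\sqrt{\lambda_0}$. Give $(x,y)$ the covariance

$$
\Psi_\sigma=\begin{pmatrix}\Gamma_\sigma&\Gamma_0B^\top\\ B\Gamma_0&2B\Gamma_0B^\top+I\end{pmatrix}.
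$$

All four blocks are Toeplitz, and $\operatorname{Var}(y_j)=3$. The inequality $2|a^\top\Gamma_0b|\le\frac12|a|_0^2+2|b|_0^2$ gives

$$
\Psi_\sigma\succeq\operatorname{diag}(\Gamma_0/3,\ I)\succeq\delta'I/2,
$$

including for $\sigma=0$. The whitened difference of $\Psi_\sigma$ and $\Psi_0$ thus has Frobenius norm at most $3\|A_\sigma\|_F$. The corresponding divergence is at most $Cn\alpha^2$.

Extend the errors of $(x_j,y_j)$ to $j=0,\dots,J$, using the stationary vector autoregression of order $J-2$ whose windows of length $J-1$ have covariance $\Psi_\sigma$. The joint density is one window density times two conditional densities taken from windows. By the chain rule, the divergence grows by a factor of at most three. The precision matrix is at most the sum of three window precision matrices, so the covariance is at least $\delta'I/6$.

Give $(Y_j^-,Y_j^+)$ the errors of $(y_{j-1},x_j+y_j)$, for $j=1,\dots,J$. Return to the original coordinates and rescale by a constant so that all variances are at most one. The resulting covariance is block Toeplitz and at least $c\delta'I$, where $c$ does not depend on $C_3$. For large $C_3$ it belongs to $\mathcal C_\delta$. The rescaling does not affect risk ratios.

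**Separation.** The GLS estimator of the target is

$$
y_{j_0}-\sqrt{\lambda_0}\,\mathbf 1^\top\Gamma_\sigma^{-1}x=y_{j_0}-(\sqrt{\lambda_0}/\lambda_\sigma)\,w_\sigma^\top x .
$$

Its variance is at most three. It uses only the block fits, so the three oracle variances agree.

Condition (i) of Lemma 2 follows from (7). Lemma 1(b,c) gives condition (ii) with $\Delta=cn\alpha^2$. The mutual information is at most $CNn\alpha^2$, which is at most $n/32$ for small $c_1$. Therefore

$$
R\{\beta_1(c_{j_0})\}-1\ge cn\alpha^2\ge c\min(1,\rho).\qquad∎
$$

## Appendix B: Proof of the Upper Bound

### B.1 A Bound for Whitened Block Toeplitz Matrices

Let $\Gamma\in\mathcal T$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_D>0$. Take a Frobenius-orthonormal basis $(A_a)$ of $\Gamma^{-1/2}\mathcal T\Gamma^{-1/2}$, and define

$$
\Lambda(\Gamma)=\Big\|\sum_aA_a^2\Big\|,\qquad\ell=\log(eJ\gamma_1/\gamma_D).
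$$

The sum does not depend on the basis.

**Proposition 1.** *For every $0\le k<D$,*

$$
\Lambda(\Gamma)\le C\ell^3\,(k+\gamma_{k+1}/\gamma_D).
$$

*Proof.* We first whiten on one side only. Let $T$ be a standard Gaussian element of $\mathcal T$ for the norm $\|\Gamma^{-1/2}T\|_F$, and put $G=\Gamma^{-1/2}T$. Steps 1–4 prove

$$
E|Gu|^2\le C\ell^3|u|^2\qquad(u\in\mathbb C^D). \tag{11}
$$

We repeatedly use the following fact, which bounds a squared Frobenius norm by rank times squared operator norm.

> (∗) Suppose a real-linear function $F(T)$ takes values in a fixed complex space of dimension $k$, and $|F(T)|^2\le a\|G\|_F^2$ for all $T$. Then $E|F(T)|^2\le2ka$.

**Step 1: shift structure.** This step uses the ideas of displacement rank (Kailath et al., 1979) and of unitary extension of a shift (Clark, 1972).

Let $S$ be the forward cyclic block shift, and let $\mathcal P\subset\mathbb C^D$ consist of vectors whose last block is zero. Every $T\in\mathcal T$ satisfies

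$$
(Sb')^*T(Sb)=b'^*Tb\qquad(b,b'\in\mathcal P).
$$

Taking $T=\Gamma$ shows that $\Gamma^{1/2}b\mapsto\Gamma^{1/2}Sb$ is an isometry on $\Gamma^{1/2}\mathcal P$. Extend it to a unitary matrix $W$. For general $T$, the same identity says that $GS-WG$ maps $\mathcal P$ into

$$
\mathcal K=W\{(\Gamma^{1/2}\mathcal P)^\perp\}.
$$

This space has dimension $r$ and does not depend on $T$.

Fix one of the $r$ coordinates within blocks. For each $J$th root of unity $x$, let $f_x$ be the unit eigenvector of $S$ with eigenvalue $x$ that is supported on this coordinate and has entry $J^{-1/2}$ in the last block. Since $f_x-f_{x'}\in\mathcal P$, the vectors

$$
g_x=(xI-W)Gf_x
$$

are all congruent modulo $\mathcal K$. Since $r\le m$, it suffices to prove (11) for $u=\sum_xu_xf_x$. We write $g_x$ and $Gf_x$ in an orthonormal eigenbasis of $W$, with eigenvalues $y_j$.

**Step 2: an arc of length at most $4\pi/J$ contains at most $C\ell$ of the $y_j$.** Let $y$ be the midpoint of the arc, and put $k=\lfloor\frac12\log_2(\gamma_1/\gamma_D)\rfloor+1$. At most seven roots $x$ satisfy $|x-y|<4\pi/J$.

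Suppose the arc contains more than $r(k+7)$ eigenvalues, counted with multiplicity. Counting dimensions gives $b\ne0$ with three properties. The vector $\Gamma^{1/2}b$ lies in their spectral subspace. The last $k$ blocks of $b$ vanish. Finally, $b$ is orthogonal to the eigenspaces of $S$ for those nearby roots. Then

$$
\sqrt{\gamma_D}\Big(\frac{4\pi}J\Big)^k|b|\le|\Gamma^{1/2}(S-yI)^kb|=|(W-yI)^k\Gamma^{1/2}b|\le\sqrt{\gamma_1}\Big(\frac{2\pi}J\Big)^k|b|.
$$

This contradicts the choice of $k$.

**Step 3: local residuals.** Divide the unit circle into nested half-open dyadic arcs, down to level $\lfloor\log_2J\rfloor$. An arc $\mathcal I$ of length $h$ contains a number of roots of order $Jh$.

Write $b|_{\mathcal I}$ for the restriction of $b$ to coordinates with $y_j\in\mathcal I$. Let $P_{\mathcal I}$ be the orthogonal projection onto $\mathcal K|_{\mathcal I}$. By Step 1,

$$
\chi_{\mathcal I}=(I-P_{\mathcal I})(g_x|_{\mathcal I})
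$$

does not depend on $x$. For $x\in\mathcal I$, we have $|\chi_{\mathcal I}|\le h|Gf_x|$. Squaring and averaging over these $x$ gives

$$
|\chi_{\mathcal I}|^2\le C(h/J)\|G\|_F^2.
$$

If $\mathcal I$ has children $\mathcal I_1,\mathcal I_2$, there is an orthogonal decomposition

$$
\chi_{\mathcal I}=(\chi_{\mathcal I_1}\oplus\chi_{\mathcal I_2})+(P_{\mathcal I_1}\oplus P_{\mathcal I_2})\chi_{\mathcal I}.
$$

The last term lies in a fixed space of dimension at most $2r$. By (∗), its second moment is at most $Ch/J$. At the finest level, Step 2 and (∗) give $E|\chi_{\mathcal I}|^2\le C\ell h/J$. Summing down the tree gives, at every level,

$$
E|\chi_{\mathcal I}|^2\le C\ell h/J. \tag{12}
$$

**Step 4: summation over scales.** We use the near and far decomposition familiar from Greengard and Rokhlin (1987). Say that two arcs *touch* if their closures meet. Assign each pair $(x,y_j)$ to the first level at which the arcs $\mathcal I\ni x$ and $\mathcal I'\ni y_j$ do not touch. If there is no such level, assign it to the finest one.

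Let $u_{\mathcal I}=(u_x)_{x\in\mathcal I}$. For every resulting pair of arcs, we claim that

$$
E\Big|\sum_{x\in\mathcal I}u_x(Gf_x)|_{\mathcal I'}\Big|^2\le C\ell|u_{\mathcal I}|^2. \tag{13}
$$

At the finest level, the vector has norm at most $|u_{\mathcal I}|\|G\|_F$ and dimension at most $C\ell$, so (∗) applies.

Otherwise, $|x-y_j|\asymp h$ for all $x\in\mathcal I$ and $y_j\in\mathcal I'$. Let $(o_a)$ be an orthonormal basis of $\mathcal K|_{\mathcal I'}$. Coordinate $j$ of the vector in (13) is

$$
(\chi_{\mathcal I'})_j\sum_{x\in\mathcal I}\frac{u_x}{x-y_j}+\sum_a(o_a)_j\sum_{x\in\mathcal I}\frac{u_x\,o_a^*(g_x|_{\mathcal I'})}{x-y_j}.
$$

The first sum over $x$ is deterministic and has modulus at most $C|u_{\mathcal I}|\sqrt{J/h}$. By (12), the first term contributes at most $C\ell|u_{\mathcal I}|^2$.

The second sum over $x$ has modulus at most $C|u_{\mathcal I}|\|G\|_F$, because $g_x|_{\mathcal I'}$ has norm at most $Ch|Gf_x|$. By (∗), its second moment is at most $C|u_{\mathcal I}|^2$ for each $j$ and $a$. There are at most $r$ unit vectors $o_a$, so summing over $j$ proves (13).

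Each arc has a bounded number of partners. The total contribution of one level to $Gu$ therefore has second moment at most $C\ell|u|^2$. Minkowski's inequality over the $O(\ell)$ levels proves (11).

**Step 5: removing the large eigenvalues.** Write $B=C\ell^3$ for the factor in (11). Let $\Pi$ project onto the top $k$ eigenvectors of $\Gamma$. By (11), the quadratic form $\|\Gamma^{-1/2}T\Pi\|_F^2$ has trace at most $kB$ relative to the form $\|\Gamma^{-1/2}T\|_F^2$. It is therefore at most half of the latter on a subspace $\mathcal T'$ of codimension at most $2kB$. For $T\in\mathcal T'$,

$$
\|\Gamma^{-1/2}T\Gamma^{-1/2}\|_F^2\ge\frac{\|\Gamma^{-1/2}T(I-\Pi)\|_F^2}{\gamma_{k+1}}\ge\frac{\|\Gamma^{-1/2}T\|_F^2}{2\gamma_{k+1}}. \tag{14}
$$

Choose $(A_a)$ by extending an orthonormal basis of $\Gamma^{-1/2}\mathcal T'\Gamma^{-1/2}$. For a unit vector $u$, consider $\sum_a|A_au|^2$. Each of the at most $2kB$ added basis elements contributes at most one.

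The remaining sum is the trace on $\mathcal T'$ of the form $|\Gamma^{-1/2}T\Gamma^{-1/2}u|^2$, relative to the left side of (14). By (14) and (11), it is at most

$$
2\gamma_{k+1}B|\Gamma^{-1/2}u|^2\le2B\gamma_{k+1}/\gamma_D.
$$

Taking the supremum over $u$ completes the proof. ∎

### B.2 Error of One Update

We use two published inequalities. Write $\|F\|_t=(E\|F\|^t)^{1/t}$ for a random matrix $F$.

*Maurey–Pisier inequality* (Pisier, 1986). For a matrix-valued polynomial $F$, independent standard Gaussian vectors $g,g'$, and $t\ge1$,

$$
\|F(g)-EF(g)\|_t\le\frac\pi2\Big\|\sum_kg_k'\,\partial_kF(g)\Big\|_t.
$$

*Noncommutative Khintchine inequality* (Lust-Piquard, 1986; Pisier, 2003, Section 9.8). For a Gaussian series $F=\sum_kg_kB_k$ with $D$ columns and $t\ge\max(2,\log D)$,

$$
\|F\|_t\le C\sqrt t\,\max\big(\|EF^\top F\|,\|EFF^\top\|\big)^{1/2}.
$$

This form follows from the Schatten norm version because both matrices on the right have trace at most $D\|EF^\top F\|$. We apply it twice, following the iteration idea of Haagerup and Pisier (1993).

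**Lemma 3.** *Let $\Gamma\in\mathcal T$ be fixed and positive definite, with $V\preceq2\Gamma$. Let $\hat V$ be the minimizer in (3) for this $\Gamma$ and a batch of size $n$. Put $\Lambda=\Lambda(\Gamma)$. For $t\ge\max(2,\log D)$, with probability at least $1-e^{-t}$,*

$$
\|\Gamma^{-1/2}(\hat V-V)\Gamma^{-1/2}\|\le Ct\big(\sqrt{\Lambda/n}+\Lambda/n\big).
$$

*Proof.* The update is an orthogonal projection after whitening. The matrix on the left therefore equals

$$
\frac1n\sum_{i,a}\{\xi_i^\top A_a\xi_i-E\,\xi_i^\top A_a\xi_i\}A_a,
$$

where the $\xi_i$ are independent centered Gaussian vectors with covariance at most $2I$.

Apply the Maurey–Pisier inequality. Then add independent Gaussian noise to bring both covariances up to $2I$, which cannot decrease the norm by Jensen's inequality. The $L^t$ norm is at most

$$
\frac{2\pi}n\Big\|\sum_{i,a}(g_i^\top A_ag_i')A_a\Big\|_t ,
$$

with independent standard Gaussian vectors $g_i,g_i'$.

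Given the $g_i'$, this is a Gaussian series with symmetric coefficient matrices. The Khintchine inequality bounds the display by $C\sqrt t\,\|F\|_t/n$, where $F$ vertically stacks the matrices $\sum_a(A_ag_i')\otimes A_a$ over $i$. The matrix $F$ is itself a Gaussian series with $D$ columns, and

$$
EF^\top F=n\sum_aA_a^2,\qquad EFF^\top=I_n\otimes\Big(\sum_aA_a\otimes A_a\Big)^2.
$$

Since $\pm2A_a\otimes A_a\preceq A_a^2\otimes I+I\otimes A_a^2$, the second matrix has norm at most $\Lambda^2$. A second application gives $\|F\|_t\le C\sqrt t(\sqrt{n\Lambda}+\Lambda)$. Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3

**Reduction to the weight matrix.** For a given weight, GLS depends on the summaries only through their projection on the columns of $(X,Z)$. That projection is independent of $\tilde V$. Conditional on $\tilde V$, the estimator is therefore Gaussian and unbiased.

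Let $\kappa$ be the condition number of $V^{-1/2}\tilde VV^{-1/2}$. The matrix Kantorovich inequality (Marshall and Olkin, 1990) and the Gauss–Markov theorem give

$$
\Omega\preceq\operatorname{Cov}(\hat\theta\mid\tilde V)\preceq\frac{(1+\kappa)^2}{4\kappa}\,\Omega. \tag{15}
$$

If $K=0$, then $\tilde V=MI$ and $\kappa\le M/\delta\le\zeta^2$, which suffices.

Assume now that $K>0$. Then $s<M$, which forces $N\ge C_*L^6/\sqrt m$. Since $K\le CL$, each batch has size $n\ge cN/L$ when $C_*$ is large.

**The induction.** We maintain the inequalities

$$
\tfrac12\Gamma^{(k)}\preceq V+s_kI\preceq2\Gamma^{(k)}. \tag{16}
$$

They hold at $k=0$. Suppose they hold at some $k<K$. Since $\operatorname{tr}V\le M$, the eigenvalues of $\Gamma^{(k)}$ satisfy

$$
\gamma_D\ge s_k/2,\qquad\gamma_{i+1}\le2\{s_k+M/(i+1)\}.
$$

Apply Proposition 1 with index $\min(\lfloor\sqrt{M/s_k}\rfloor,D-1)$. As $s_k>s\ge\delta$, it gives

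$$
\Lambda(\Gamma^{(k)})\le CL^3\sqrt{J/s}.
$$

Choose $t=CL$ large enough that Lemma 3 applies and $6(M/\delta)^2Ke^{-t}\le1/N$. Then

$$
\frac{t^2\Lambda(\Gamma^{(k)})}n\le\frac{CL^6\sqrt{J/s}}N=\frac C{C_*}\min(1,\zeta).
$$

Put $\epsilon=\min(1,\sqrt\zeta)/16$. Batch $k$ is independent of $\Gamma^{(k)}$. For large $C_*$, Lemma 3 therefore gives, with conditional probability at least $1-e^{-t}$,

$$
\pm(\hat V_k-V)\preceq\epsilon\,\Gamma^{(k)}\preceq4\epsilon\,(V+s_{k+1}I). \tag{17}
$$

Since $4\epsilon\le1/4$, this proves (16) at $k+1$.

**Conclusion.** With probability at least $1-Ke^{-t}$, all steps succeed. On this event there are two cases.

If $\zeta\le1$, then $s_K\le\delta$, and (17) gives $\pm(\tilde V-V)\preceq\frac12\sqrt\zeta\,V$. The factor in (15) is at most $(1-\zeta/4)^{-1}\le1+\zeta$.

If $\zeta>1$, then $\frac34V\preceq\tilde V\preceq\frac54(1+\zeta^2)V$. The factor in (15) is at most $\kappa\le4\zeta^2$.

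In neither case is $\tilde V$ reset. On the complementary event, the reset rule guarantees $\kappa\le6(M/\delta)^2$. Taking expectations in (15),

$$
\operatorname{Cov}(\hat\theta)\preceq(1+\zeta+4\zeta^2+1/N)\,\Omega.
$$

Since $1/N\le\rho$, this is the stated bound.

If $L^6\rho\to0$, then $V^{-1/2}\tilde VV^{-1/2}\to I$ in operator norm, in probability and uniformly over $\mathcal C_\delta$. The conditional variance of $a^\top\hat\theta$ and its plug-in estimate both equal $\{1+o_p(1)\}a^\top\Omega a$, uniformly in $a$. Conditional normality gives both limit statements. ∎
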